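# Consensus Node-split Cross-Validation in Networks: Counting Communities Is No Harder Than Finding Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation (CV) is a popular way to choose the number of communities $K^*$ in a network. Without a penalty, however, its published guarantees against overfitting are confined to the affiliation model. We show that node splitting is fully consistent with no structural assumption on the connectivity matrix, provided that the splits are validated against one another. Run an arbitrary clustering algorithm on training sets containing a fraction $\tau$ of the nodes, and average the normalized co-membership matrices. We prove that this average has at most $K^*$ eigenvalues above $\tau+o(1)$, whatever the algorithm and however sparse the network. Consequently, every algorithm whose accuracy exceeds $\tau$ when it is told $K^*$ yields a consistent estimator of $K^*$. The threshold $\tau$ is sharp. The results cover degree-corrected, unbalanced and rank-deficient block models, with up to $o(n/\log n)$ communities.

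**Keywords:** cross-validation, clustering stability, consistency, stochastic block models

**Mathematics Subject Classification (2020):** 62H30, 62F12

## 1 Introduction

Many social and biological networks consist of groups of nodes with similar connection patterns. The stochastic block model (SBM; Holland et al., 1983) and its degree-corrected version (DCSBM; Karrer and Newman, 2011) are the standard descriptions of such communities. Many algorithms provably recover them, but most must be told their number $K^*$.

Estimators of $K^*$ have been built from likelihoods (Wang and Bickel, 2017), eigenvalues (Le and Levina, 2022; Wu et al., 2026), goodness-of-fit statistics (Jin et al., 2023) and local comparisons (Abbe and Sandon, 2015). Each has its own conditions on rank, density, balance or the growth of $K^*$. Progress in community detection therefore does not automatically carry over to model selection.

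Cross-validation promises a generic solution. Existing schemes split nodes (Chen and Lei, 2018), sample edges (Li et al., 2020), use overlapping subnetworks (Chakrabarty et al., 2025) or flip edges at random (Wang and Wang, 2026). They are known to be half-consistent, meaning that they do not underestimate $K^*$. Yang et al. (2025) obtained full consistency by adding a penalty.

Zhang, Yang and Yang (2026) introduced Inductive Node-split Cross-Validation (INCV), which accepts any clustering algorithm that exactly recovers the training labels at $K=K^*$. They proved full consistency without a penalty in the two-parameter affiliation model, assuming balanced estimated partitions. They asked whether CV alone can be fully consistent for general SBMs, and what the minimal structural assumptions are.

We answer that no structural assumption is needed once the validation step is changed. Apart from a nearly logarithmic lower bound on community sizes, the assumption that the algorithm works at $K^*$ suffices by itself, and it can be weakened to partial recovery. Our procedure, Consensus Node-split Cross-Validation (CNCV), averages the partitions from several splits into a matrix $\widehat M$. The main result is that, for every algorithm,

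$$\widehat M\preceq \tau I+(1-\tau)\Pi+o(1)I, \tag{1}$$

where $\Pi$ projects onto the span of the true community indicators. In words, a pattern orthogonal to the communities cannot be reproduced with strength above the training fraction. Our proof applies the training and induction blocks of INCV to an auxiliary split.

This has three consequences. Firstly, overfitting is excluded with no assumption on what the algorithm does at wrong values of $K$. Secondly, recovery theorems with known $K^*$ become selection theorems, and polynomial running time is preserved. Thirdly, clustering stability gains a null threshold that depends on neither the algorithm nor the edge probabilities. We know of no earlier result of this kind.

Section 2 describes the model and the procedure. Section 3 states the main results, Section 4 applies them to spectral clustering, and Section 5 discusses limitations. All proofs are in Section A.

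## 2 Consensus Node-split Cross-Validation (CNCV) Procedure

### 2.1 Community Detection under Block Models

The node set $[n]$ is divided into communities $C_1,\dots,C_{K^*}$ and $n_0\ge 0$ *solitary* nodes. A *block* is a community or a solitary node, and $\phi(i)$ is the block of node $i$. The usual models have $n_0=0$. Solitary nodes accommodate hubs and groups too small to be counted.

The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means

$$\Omega_{ij}=\theta_i\theta_j\,p_{\phi(i)\phi(j)}\in[0,1].$$

Here $\theta_i>0$ and $P=(p_{kl})$ is symmetric. The same formula defines the diagonal of $\Omega$. All parameters may depend on $n$.

Write $n_{\min}=\min_k|C_k|$. Let $\mathcal U$ be the span of the indicators $\mathbf 1_{C_1},\dots,\mathbf 1_{C_{K^*}}$, and let $\Pi$ be the orthogonal projection onto $\mathcal U$. We write $I_S$ for the coordinate projection onto a set $S$, $\preceq$ for the positive semidefinite order, and $\lambda_k$ for the $k$-th largest eigenvalue.

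A *method* $g$ is any rule, possibly randomized, that maps a graph to a partition of its nodes. The candidate $K$ and all tuning constants are part of the method. Thus one algorithm run at $K=1,\dots,n$ is a family of $n$ methods.

### 2.2 The CNCV Procedure

Fix a training fraction $\tau\in(0,1)$, a size parameter $s\ge1$, and a bound $\Lambda\ge1$ on degree heterogeneity. For the SBM, take $\Lambda=1$.

**Splitting.** Put each node in the training set $S$ independently with probability $\tau$. Draw independent uniform variables $U_i$ on $[0,1]$ and set $w_i=\Lambda^{-U_i/\tau}$. Keep each edge $\{i,j\}$ inside $S$ independently with probability $w_iw_j$, and list the nodes of $S$ in uniformly random order. When $\Lambda=1$, the resulting *training network* is the subgraph induced by $S$. In general it is a DCSBM with the same $P$ and with degree parameters $\theta_iw_i$.

**Clustering.** Apply $g$ to the training network, and give it no other information. Record its clusters in the $n\times n$ matrix

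$$H=\sum_{\text{clusters }\widehat C}\frac{\mathbf 1_{\widehat C}\mathbf 1_{\widehat C}^{\top}}{\max(|\widehat C|,s)}.$$

This matrix satisfies

$$0\preceq H\preceq I_S,\qquad H_{jj}\le 1/s. \tag{2}$$

**Validation.** Repeat both steps independently $R$ times, and define

$$\widehat M_g=\frac1{\tau R}\sum_{r=1}^R H_r,\qquad M_g=\frac1\tau\,\mathbb E[H\mid A].$$

By (2), $0\preceq M_g\preceq I$. We count the eigenvalues of $\widehat M_g$ above a threshold $t\in(\tau,1)$, for example $t=(1+\tau)/2$.

---

**Algorithm 1: CNCV**

**Input:** $A$; a finite family $\mathcal G$ of methods; $\tau,s,\Lambda,R,t$.

1. Compute $\widehat M_g$ for every $g\in\mathcal G$.
2. Set $\widehat K=\max_{g}\#\{k:\lambda_k(\widehat M_g)>t\}$.
3. If $\widehat K\geq1$, choose $\hat g$ to maximize $\lambda_{\widehat K}(\widehat M_g)$. Let $\widehat\Pi$ project onto the leading $\widehat K$ eigenvectors of $\widehat M_{\hat g}$.

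**Output:** $\widehat K$ and $\widehat\Pi$.

---

No complexity penalty appears. For instance, if $\tau<1/2$ we may take $t=1/2$. The count for $g$ is then the rank of an orthogonal projection $Q$ that minimizes the unpenalized loss $\sum_r\|H_r/\tau-Q\|_F^2$ over projections of all ranks.

Comparing clusterings of subsamples is an old idea (Ben-Hur et al., 2002; Wang, 2010). So are consensus matrices (Monti et al., 2003; Lancichinetti and Fortunato, 2012) and counting their large eigenvalues (Meyer et al., 2013). Our contribution is the guarantee (1), together with the thinning that extends it to the DCSBM.

For independent observations there is no such guarantee, since a clustering with the wrong $K$ can be asymptotically stable (Ben-David et al., 2006). Networks differ because removing nodes also removes part of the data on every remaining node. Guarantees for arbitrary subsampled algorithms exist in variable selection (Shah and Samworth, 2013) and prediction (Soloff et al., 2024), but they do not relate the output to latent classes.

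## 3 Consistency of CNCV

### 3.1 General Block Models

*Assumption* 1. We have $n_{\min}\ge s$, and $\theta_i\le\Lambda\theta_j$ whenever $\phi(i)=\phi(j)$.

Nothing is assumed about $P$. For $1\le x\le\tau R$, put

$$\varepsilon=9\Big(\frac xs\Big)^{1/3}+3\Big(\frac{n_0}s\Big)^{1/2}+2\Big(\frac x{\tau R}\Big)^{1/2}. \tag{3}$$

**Theorem 1** (Universal bound on consensus). *Under Assumption 1, for every method $g$, with probability at least $1-3ne^{-x}$,*

$$\widehat M_g\preceq\tau I+(1-\tau)\Pi+\varepsilon I\qquad\text{and}\qquad\|\widehat M_g-M_g\|\le\varepsilon .$$

*Remark* 1. When $\Lambda=1$, the proof uses only that the $A_{ij}$ are independent, with laws determined by $\{\phi(i),\phi(j)\}$. The theorem therefore also holds for weighted, signed and multilayer networks, as do Theorem 2 and Corollary 1.

**Definition 1** (Accuracy). The accuracy of $g$ on the observed network is

$$a(g)=\min\{u^\top M_gu:\ u\in\mathcal U,\ \|u\|=1\}.$$

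When all clusters have at least $s$ nodes, $u^\top Hu$ is the part of $\sum_{i\in S}u_i^2$ explained by cluster means. Hence $a(g)$ is an $R^2$ for the hardest community contrast, averaged over splits. For two equal communities with a fraction $e$ of each mislabeled, it is approximately $(1-2e)^2$.

**Theorem 2** (Consistency of CNCV). *Suppose that Assumption 1 holds and $t\ge\tau+\varepsilon$. Let $a^*=\max_{g\in\mathcal G}a(g)$. With probability at least $1-3n|\mathcal G|e^{-x}$, both of the following hold:*

*(i) $\widehat K\le K^*$;*

*(ii) if $a^*>t+\varepsilon$, then $\widehat K=K^*$ and $\|\widehat\Pi-\Pi\|^2\le(1-a^*+2\varepsilon)/(1-\tau)$.*

For asymptotic statements we use the following condition.

*Assumption* 2. The fraction $\tau$ is fixed, $\min(s,R)/\log(n|\mathcal G|)\to\infty$, and $n_0=o(s)$.

Taking $x=2\log(n|\mathcal G|)$ then gives $\varepsilon\to0$. So, if $t\downarrow\tau$ slowly enough, CNCV is fully consistent whenever some method has accuracy at least $\tau+c$ with probability tending to one, for a constant $c>0$. The next result translates this into the usual language of community detection.

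**Definition 2** ($\eta$-recovery). A partition of $S$ achieves $\eta$-recovery if it has distinct clusters $\widehat C_1,\dots,\widehat C_{K^*}$ such that $|\widehat C_k\,\triangle\,(C_k\cap S)|\le\eta|C_k\cap S|$ for every $k$.

**Corollary 1** (Counting reduces to clustering). *Suppose that Assumptions 1 and 2 hold and $n_{\min}\ge4s/\tau$. Fix $t\in(\tau,1)$ and $0\le\eta<(1-t)/2$. If some $g=g_n\in\mathcal G$ achieves $\eta$-recovery on the training network with probability tending to one, then*

$$\lim_{n\to\infty}\Pr(\widehat K=K^*)=1 .$$

*Remark* 2. The case $\eta=0$ is Assumption 3 of Zhang, Yang and Yang (2026), with a training set of binomial size. For general SBMs they prove half-consistency. In addition to that assumption they need a fixed $K^*$, balanced true and estimated partitions, a column-wise separation condition, and bounds on the edge probabilities. Corollary 1 removes these requirements and gives full consistency. With polynomially many methods, it allows any $n_{\min}\gg\log n$.

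*Remark* 3. The fraction $\tau$ may be arbitrarily close to one. In the SBM, a guarantee of exact or $o(1)$-recovery therefore transfers as soon as it survives the deletion of a small constant fraction of the nodes. Also, $\mathcal G$ may contain $e^{o(\min(s,R))}$ methods. An algorithm that needs further unknown inputs, such as the density or the community sizes, can be run at every value on a grid.

### 3.2 Sharpness of the Threshold

**Theorem 3** (Sharpness). *Fix $\tau\in(0,1)$, and let $\Lambda=1$ and $s=o(n)$.*

*(i) Let $A$ be the Erdős–Rényi graph with edge probability $1/2$, so that $K^*=1$. For every $c>0$ there is a method with a bounded number of clusters such that $\Pr(\lambda_2(M_g)\ge\tau-c)\to1$.*

*(ii) There are two SBMs with $n_0=1$ under which $A$ has the same law. The first has $K^*=1$. The second has $K^*=2$ and independent uniform labels, and in it a method has $a(g)\to\tau$ in probability.*

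Part (i) shows that no fixed threshold below $\tau$ prevents overfitting for all methods. Part (ii) shows that, in our model class, accuracy $\tau$ does not suffice for any estimator of $K^*$. Accuracy $\tau+c$ suffices for CNCV.

## 4 Application to Spectral Clustering

For $K\in[n]$ and $D\in[2n]$, consider the following standard method (compare Lei and Rinaldo, 2015; Gao et al., 2018):

1. Delete all edges at nodes of degree greater than $D$.
2. Compute a best rank-$K$ approximation of the resulting adjacency matrix.
3. Optionally rescale its nonzero rows to unit length.
4. Cluster the rows by a polynomial-time constant-factor approximation to $K$-means (Kanungo et al., 2004).

Let $\mathcal G$ consist of these $4n^2$ methods. Write $\Omega_i$ for row $i$ of $\Omega$, and put

$$d=\max\Big(1,\ n\max_{i,j}\Omega_{ij}\Big),\qquad \Delta=\min_i\|\Omega_i\|\cdot\min_{\phi(i)\ne\phi(j)}\sin\angle(\Omega_i,\Omega_j).$$

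When $\Lambda=1$, we may instead take $\Delta=\min_{\phi(i)\ne\phi(j)}\|\Omega_i-\Omega_j\|$.

**Corollary 2.** *Fix $\tau$ and $\Lambda$. Let $t=(1+\tau)/2$ and $s=R=\lceil\log^2n\rceil$. Suppose that Assumption 1 holds with $n_0=0$ and $K^*\ge2$. There is a constant $C=C(\tau,\Lambda)$ such that, if*

$$n_{\min}\ge C\log^2n\qquad\text{and}\qquad n_{\min}\Delta^2\ge CK^*d,$$

*then this polynomial-time procedure satisfies $\Pr(\widehat K=K^*)\to1$.*

*Remark* 4. Let $P=\rho_nP_0$ with $P_0$ fixed, balanced communities and $\theta_i\asymp1$. The condition becomes $n\rho_n\ge C'$, so bounded degrees are allowed. The matrix $P_0$ needs only distinct rows in the SBM, or pairwise linearly independent rows in the DCSBM. For comparison, the penalized CV of Yang et al. (2025) requires a nonsingular $P_0$ and $n\rho_n\gtrsim\log n$ in the SBM. In the DCSBM it requires a positive definite $P_0$ and $n\rho_n\gg\sqrt n\,(\log n)^{1/4}$.

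*Remark* 5. Consider equal communities with within- and between-community probabilities $p,q$, where $p\asymp q\asymp|p-q|\asymp\rho_n$. The condition becomes $n\rho_n\ge C'K^{*3}$. The recent spectral test of Wu et al. (2026) for diverging $K^*$ assumes $n\rho_n\gg n^{2/3}K^{*2}$, which forces $K^*\ll n^{1/6}$. Our exponent comes from the clustering algorithm, and Corollary 1 inherits any improvement to it.

## 5 Discussion

We have shown that node splitting determines the number of communities whenever some candidate algorithm finds them with accuracy above the training fraction. A spurious label must be computed from a node's edges, and each split reveals only a fraction $\tau$ of them. A true label can be recomputed from any sufficiently large share.

Several limitations remain. Our results concern consensus validation, and do not show that the likelihood criterion of INCV is consistent for general SBMs. The constants in (3) are conservative, and we report no numerical study. The DCSBM version needs a bound $\Lambda$, and thinning becomes costly when $\Lambda$ is large. Finally, Theorem 3(ii) uses one solitary node. Whether a different general reduction can work below accuracy $\tau$ when $n_0=0$ is open.

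# A Proofs

## A.1 Supporting Lemmas

The first lemma is the variance drop inequality of Hoeffding (1948), in a form essentially due to Madiman and Barron (2007).

**Lemma A.1.** *Let $X=(X_i)$ be finitely many independent variables, and let $\omega$ be independent of $X$. Suppose that $f_\omega$ is a uniformly bounded function of $(X_i)_{i\in S(\omega)}$, and that $\Pr(i\in S(\omega))\le\sigma$ for all $i$. Then*

$$\operatorname{Var}_X(\mathbb E_\omega f_\omega)\le\sigma\,\mathbb E_\omega\operatorname{Var}_X(f_\omega).$$

*Proof.* Let $f_\omega=\sum_Jf_{\omega,J}$ be the orthogonal Hoeffding decomposition. The component $f_{\omega,J}$ vanishes unless $J\subseteq S(\omega)$. For $J\ne\emptyset$ this event has probability at most $\sigma$. By Cauchy–Schwarz, $\|\mathbb E_\omega f_{\omega,J}\|_2^2\le\sigma\,\mathbb E_\omega\|f_{\omega,J}\|_2^2$. Sum over $J\neq\emptyset$. $\square$

**Lemma A.2** (Ahlswede and Winter, 2002). *If $Y_j$ are independent symmetric $n\times n$ matrices with $\mathbb Ee^{Y_j}\preceq c_jI$, then $\mathbb E\operatorname{tr}\exp(\sum_jY_j)\le n\prod_jc_j$.*

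*Proof.* Remove one summand at a time with the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$. $\square$

Let $\overline\Pi$ project onto the span of the indicators of all blocks, including solitary nodes. For $T\subseteq[n]$, let $\Pi_T$ project onto the span of the indicators of their intersections with $T$.

**Lemma A.3.** *Suppose that $n_{\min}\ge s$, and that $T$ contains each node independently with probability $\gamma$. Then $\gamma^{-1}\mathbb E\Pi_T\preceq\overline\Pi+(\gamma s)^{-1}I$.*

*Proof.* All matrices are block diagonal, so consider one block of size $N$, of which $L$ nodes lie in $T$. Since $\Pi_T\mathbf 1=\mathbf 1_T$, the constant vector is an eigenvector of $\mathbb E\Pi_T$ with eigenvalue $\gamma$. This settles the case $N=1$.

For $N\ge2$, permutation invariance makes $\mathbb E\Pi_T$ a scalar on $\mathbf 1^\perp$. Its trace there is $\mathbb E[\mathbb 1\{L\ge1\}(1-L/N)]\le1-1/N$. The scalar is therefore at most $1/N\le1/s$. $\square$

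**Lemma A.4** (Le et al., 2017, Theorem 2.1). *Let $A$ be a graph on $m$ nodes with independent edges, and let $d_0=m\max_{ij}\mathbb EA_{ij}$. With probability at least $1-1/m$ the following holds. If the weights of edges incident to any set of at most $10m/d_0$ nodes are reduced arbitrarily, giving a matrix $A'$ with maximal degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt{d_0}+\sqrt{d'})$. Here $C$ is an absolute constant.*

## A.2 Proof of Theorem 1

Fix $g$ and write $M=M_g$. Let $H^\circ$ and $M^\circ$ denote $H$ and $M$ with their diagonals set to zero. Put $\kappa=1/s$ and $\delta=(16\kappa x)^{1/3}$. The main task is to prove that

$$\Pr\Big(M\preceq\tau I+(1-\tau)\overline\Pi+9(\kappa x)^{1/3}I\Big)\ge1-ne^{-x}. \tag{4}$$

If $\tau+\delta\ge1$, this follows from $M\preceq I$. So assume that $\sigma:=\tau+\delta<1$, and set $\gamma=\delta/\sigma$. Then $(1-\gamma)\sigma=\tau$ and $\gamma\ge\delta$.

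**An auxiliary split.** Let $T$ contain each node independently with probability $\gamma$, independently of $A$. As in INCV, it divides $A$ into a block $A^{(11)}$ on $T^c$, a block $A^{(12)}$ between $T^c$ and $T$, and a block $A^{(22)}$ on $T$. Given $T$, let $S\subseteq T^c$ contain each node independently with probability $\sigma$, and let $U$ be uniform on $[0,1]$.

We induce the membership of each $j\in T$ by adding it, alone, to $S$. Define

$$r_j(S,U)=\mathbb E\big[H^\circ e_j\ \big|\ A,\ \text{training set}=S\cup\{j\},\ U_j=U\big].$$

The expectation is over the other weights, the thinning, the ordering and the method's own randomness. This vector depends on $A$ only through the entries within $S\cup\{j\}$. By (2), $\|H^\circ e_j\|^2\le(H^2)_{jj}\le H_{jj}\le\kappa$, so $\|r_j\|^2\le\kappa$. Set

$$m_j=\mathbb E_{S,U}\,r_j,\qquad G_j=\mathbb E_{S,U}\,r_jr_j^\top .$$

Both are functions of $(A,T)$.

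Conditionally on $j\in T$ alone, $S$ contains each node other than $j$ independently with probability $\tau$. Hence $M^\circ e_j=\mathbb E_T[m_j\mid j\in T]$, and for every $A$ and every $v\in\mathbb R^n$,

$$v^\top M^\circ v=\gamma^{-1}\,\mathbb E_T\sum_{j\in T}v_j\langle m_j,v\rangle. \tag{5}$$

In the same way, Jensen's inequality gives

$$\Gamma:=\gamma^{-1}\mathbb E_T\sum_{j\in T}G_j\preceq\tau^{-1}\mathbb E[(H^\circ)^2\mid A].$$

The matrix $H^\circ$ is supported on the training set and has eigenvalues in $[-\kappa,1]$. On this interval $z^2\le1$ and $z^2\le z+2\kappa$. Therefore

$$\Gamma\preceq I,\qquad\Gamma\preceq M^\circ+2\kappa I. \tag{6}$$

**A common center for each block.** Condition on $T$ and $A^{(11)}$. Let $\mathbb E_j$ denote expectation over the edges $(A_{ji})_{i\in T^c}$. After thinning, $j$ is joined to the nodes $i\in S$ independently, with probabilities $(\theta_jw_j)\theta_iw_ip_{\phi(j)\phi(i)}$. The method sees the nodes in random order. Thus, for fixed $S$, the vector $\mathbb E_jr_j(S,U)$ depends on $(j,U)$ only through $\phi(j)$ and $\theta_j\Lambda^{-U/\tau}$.

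Let $\theta_k^-$ be the smallest degree parameter in block $k$. For $j$ in that block, Assumption 1 lets us write $\theta_j=\theta_k^-\Lambda^{b_j/\tau}$ with $b_j\in[0,\tau]$. The event $J_j=\{b_j\le U\le b_j+1-\tau\}$ has probability $1-\tau$. Given $J_j$, the law of

$$\theta_j\Lambda^{-U/\tau}=\theta_k^-\Lambda^{-(U-b_j)/\tau}$$

does not depend on $j$. Hence

$$\nu_k:=\mathbb E_{S,U}\big[\mathbb E_jr_j\mid J_j\big]$$

is the same for all $j\in T$ in block $k$, and $\|\nu_k\|^2\le\kappa$. Define

$$B_j=m_jm_j^\top+(\sigma^{-1}-1)(m_j-\nu_{\phi(j)})(m_j-\nu_{\phi(j)})^\top .$$

**Lemma A.5.** *For every $j\in T$, $\mathbb E_jB_j\preceq\mathbb E_jG_j$.*

*Proof.* Fix $v$. Put $f=\langle r_j,v\rangle$, $\bar f=\mathbb E_jf$, $\mu=\mathbb E_{S,U}\bar f$ and $y=\langle\nu_{\phi(j)},v\rangle$. Then

$$\mathbb E_j\,v^\top B_jv=\mu^2+(\sigma^{-1}-1)(\mu-y)^2+\sigma^{-1}\operatorname{Var}_j(\mathbb E_{S,U}f).$$

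By Lemma A.1, the last term is at most $\mathbb E_{S,U}\operatorname{Var}_jf$.

The conditional mean of $\bar f$ given the indicator of $J_j$ takes two values. It has mean $\mu$, and equals $y$ on an event of probability $1-\tau$. Its variance is therefore $(\tau^{-1}-1)(\mu-y)^2$, and this is at most $\operatorname{Var}_{S,U}\bar f$. Since $\sigma\ge\tau$,

$$\mathbb E_j\,v^\top B_jv\le\mu^2+\operatorname{Var}_{S,U}\bar f+\mathbb E_{S,U}\operatorname{Var}_jf=\mathbb E_j\mathbb E_{S,U}f^2=\mathbb E_j\,v^\top G_jv.\qquad\square$$

**Lemma A.6.** *With probability at least $1-ne^{-x}$ over $A$,*

$$\gamma^{-1}\mathbb E_T\sum_{j\in T}B_j\preceq M^\circ+(2\kappa+2\delta)I .$$

*Proof.* Let $Z_j=B_j-(1+\delta)G_j$ and $b=4\kappa/\sigma$. We have $0\preceq B_j\preceq bI$ and $0\preceq G_j\preceq\kappa I$. Since $\delta<1$, it follows that $\|Z_j\|\le b$ and

$$Z_j^2\preceq2B_j^2+8G_j^2\preceq2b(B_j+G_j).$$

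Lemma A.5 gives $\mathbb E_jZ_j\preceq-\delta\,\mathbb E_jG_j$ and $\mathbb E_jZ_j^2\preceq4b\,\mathbb E_jG_j$. Take $\beta=\delta/(4b)$. Because $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E_je^{\beta Z_j}\preceq I+\beta(4b\beta-\delta)\,\mathbb E_jG_j=I .$$

Given $T$ and $A^{(11)}$, the matrices $Z_j$ depend on different columns of $A^{(12)}$ and not on $A^{(22)}$. They are therefore independent, and Lemma A.2 applies for each $T$. Let $W=\mathbb E_T\sum_{j\in T}Z_j$, a function of $A$ alone. By convexity of the trace exponential,

$$\mathbb E\operatorname{tr}e^{\beta W}\le\mathbb E_T\,\mathbb E_A\operatorname{tr}\exp\Big(\beta\sum_{j\in T}Z_j\Big)\le n.$$

By Markov's inequality, $W\preceq(x/\beta)I$ with probability at least $1-ne^{-x}$. Now $x/(\beta\gamma)=16\kappa x/\delta^2=\delta$. On this event, therefore,

$$\gamma^{-1}\mathbb E_T\sum_{j\in T}B_j\preceq\Gamma+\delta\Gamma+\delta I,$$

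and (6) completes the proof. $\square$

*Proof of Theorem 1.* On $\mathbb R^T$, let $\Sigma_T=\sigma I_T+(1-\sigma)\Pi_T$. Its inverse there is $I_T+(\sigma^{-1}-1)(I_T-\Pi_T)$.

Fix $A$ and $v$, and set $\xi_j=\langle m_j,v\rangle$ for $j\in T$. The vector $(\langle\nu_{\phi(j)},v\rangle)_{j\in T}$ is constant on blocks, so it is at least as far from $\xi$ as $\Pi_T\xi$ is. Hence

$$\xi^\top\Sigma_T^{-1}\xi=\|\xi\|^2+(\sigma^{-1}-1)\|\xi-\Pi_T\xi\|^2\le\sum_{j\in T}v^\top B_jv.$$

Using $2\langle I_Tv,\xi\rangle\le v^\top\Sigma_Tv+\xi^\top\Sigma_T^{-1}\xi$ in (5), we obtain, for every $A$,

$$2M^\circ\preceq\gamma^{-1}\mathbb E_T\Sigma_T+\gamma^{-1}\mathbb E_T\sum_{j\in T}B_j .$$

By Lemma A.3, the first term is at most $\tau I+(1-\tau)\overline\Pi+(\delta+\kappa/\delta)I$. Bound the second term by Lemma A.6, cancel one copy of $M^\circ$, and use $M\preceq M^\circ+\kappa I$. This yields

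$$M\preceq\tau I+(1-\tau)\overline\Pi+(3\delta+3\kappa+\kappa/\delta)I .$$

Since $\kappa\le\delta^3/16$ and $\delta<1$, the error is at most $13\delta/4<9(\kappa x)^{1/3}$. This proves (4).

Next we replace $\overline\Pi$ by $\Pi$ at a cost of $3\sqrt{n_0/s}$. This is trivial if $n_0>s$. Otherwise write a unit vector as $v=v'+v''$, where $v''$ is its restriction to the solitary nodes. The submatrix of $M$ on those nodes has trace at most $n_0/s$, so

$$v^\top Mv\le\Big(\sqrt{v'^\top Mv'}+\sqrt{n_0/s}\Big)^2\le v'^\top Mv'+3\sqrt{n_0/s}.$$

Apply (4) to $v'$, noting that $v'^\top\overline\Pi v'=v^\top\Pi v$.

Finally, condition on $A$ and let $X_r=\pm(H_r/\tau-M)$, with one sign for all $r$. These matrices are independent and centered, with $\|X_r\|\le1/\tau$ and $\mathbb EX_r^2\preceq I/\tau$. For $0<\alpha\le\tau$ we get $\mathbb Ee^{\alpha X_r}\preceq e^{\alpha^2/\tau}I$. Lemma A.2 gives

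$$\Pr\Big(\lambda_1\Big(\sum_rX_r\Big)\ge Ry\Big)\le n\exp(-\alpha Ry+R\alpha^2/\tau).$$

Take $y=2\sqrt{x/(\tau R)}\le2$ and $\alpha=\tau y/2$. The two signs together show that $\|\widehat M_g-M\|\le y$ with probability at least $1-2ne^{-x}$. Adding the three errors gives (3). $\square$

## A.3 Proof of Theorem 2

By a union bound, the conclusions of Theorem 1 hold for all $g\in\mathcal G$ with the stated probability. Since $\Pi$ has rank $K^*$, we have $\lambda_{K^*+1}(\widehat M_g)\le\tau+\varepsilon\le t$. This proves (i).

The Courant–Fischer formula, applied to $\mathcal U$, gives $\lambda_{K^*}(\widehat M_g)\ge a(g)-\varepsilon$. So $a^*>t+\varepsilon$ implies $\widehat K=K^*$. Every unit vector $v$ in the range of $\widehat\Pi$ then satisfies

$$a^*-\varepsilon\le v^\top\widehat M_{\hat g}v\le1+\varepsilon-(1-\tau)\|(I-\Pi)v\|^2 .$$

The two projections have equal rank, so $\|\widehat\Pi-\Pi\|=\|(I-\Pi)\widehat\Pi\|$. This proves (ii). $\square$

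## A.4 Proof of Corollary 1

Choose $\zeta\in(0,1/2]$ with $(1-2\eta)(1-\zeta)>t$. Let $\mathcal E$ be the event that $g$ achieves $\eta$-recovery and that $|C_k\cap S|\ge(1-\zeta)\tau|C_k|$ for all $k$. By Chernoff's inequality, the second requirement fails with probability at most $n\exp(-\zeta^2\tau n_{\min}/2)\to0$. Hence $\Pr(\mathcal E)\to1$.

On $\mathcal E$ we have $|\widehat C_k|\ge\tau n_{\min}/4\ge s$. So $H$ dominates the projection onto the span of the vectors $\mathbf 1_{\widehat C_k}$. For a unit vector $u=\sum_ku_k\mathbf 1_{C_k}$, put $\hat u=\sum_ku_k\mathbf 1_{\widehat C_k}$. Each coordinate of

$$I_Su-\hat u=\sum_ku_k(\mathbf 1_{C_k\cap S}-\mathbf 1_{\widehat C_k})$$

has at most two nonzero terms. Hence

$$\|I_Su-\hat u\|^2\le2\sum_ku_k^2\,|\widehat C_k\triangle(C_k\cap S)|\le2\eta\|I_Su\|^2 .$$

It follows that

$$u^\top Hu\ge\|I_Su\|^2-\|I_Su-\hat u\|^2\ge(1-2\eta)(1-\zeta)\tau .$$

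Thus $a(g)\ge(1-2\eta)(1-\zeta)\Pr(\mathcal E\mid A)$, and $\Pr(\mathcal E\mid A)\to1$ in probability. Apply Theorem 2 with $x=2\log(n|\mathcal G|)$. $\square$

## A.5 Proof of Theorem 3

(i) We may assume $c<\tau$. Let $Z$ be standard normal. Choose a step function $h$, constant on each of finitely many intervals of positive length, such that

$$\mathbb Eh(Z)=0,\qquad\mathbb Eh(Z)^2=1,\qquad\varrho^2>1-c,\quad\text{where }\varrho=\mathbb E[Zh(Z)].$$

Define

$$z_j=\frac{2\sum_iA_{ij}-n}{\sqrt n},\qquad z_j^S=\frac{2\sum_{i\in S}A_{ij}-|S|}{\sqrt{|S|}},\qquad u_j=\mathbb 1\{j\in S\}\,h(z_j^S).$$

The method groups the nodes of $S$ by the value of $h(z_j^S)$.

By the multivariate central limit theorem, the triples $(\mathbb 1\{j\in S\},z_j,z_j^S)$ for two distinct nodes converge to independent copies of $(\chi,Z',Z)$. Here $\chi$ is Bernoulli($\tau$) and independent of the standard normal pair $(Z',Z)$, whose correlation is $\sqrt\tau$. The nodes are exchangeable and all moments of $z_j$ are bounded, so empirical averages converge by Chebyshev's inequality.

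For the inner product $n^{-1}\langle\cdot,\cdot\rangle$, the pairs $(\mathbf 1,z)$ and $(\mathbf 1_S/\sqrt\tau,u/\sqrt\tau)$ are therefore each asymptotically orthonormal. Their matrix of cross products tends to $\operatorname{diag}(\sqrt\tau,\tau\varrho)$. All clusters have size of order $n$ with probability tending to one. In that case $H$ is a projection whose range contains $\mathbf 1_S$ and $u$.

Hence $v^\top Hv\ge\tau^2\varrho^2-o_P(1)$, uniformly over unit $v\in\operatorname{span}(\mathbf 1,z)$. This span depends only on $A$, and the error term can be taken bounded. Conditional expectation gives $\lambda_2(M_g)\ge\tau\varrho^2-o_P(1)$, which proves (i).

(ii) In both models node 1 is solitary and every edge is incident to it. In the first, the other nodes form one community, and each is joined to node 1 with probability $1/2$. In the second, they receive independent uniform labels in $\{1,2\}$, and exactly those with label 1 are joined to node 1. The two laws of $A$ coincide.

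Let $g$ separate the isolated nodes from the others, and consider the second model. If $1\in S$, the clusters are $(C_1\cap S)\cup\{1\}$ and $C_2\cap S$, so $u^\top Hu=\tau+o_P(1)$ uniformly over unit $u\in\mathcal U$. If $1\notin S$, the only cluster is $S$, so $u^\top Hu=\tau\langle u,\mathbf 1\rangle^2/n+o_P(1)$. Hence

$$u^\top M_gu=\tau+(1-\tau)\langle u,\mathbf 1\rangle^2/n+o_P(1).$$

Minimizing over the unit sphere of the two-dimensional space $\mathcal U$ gives $a(g)=\tau+o_P(1)$. $\square$

## A.6 Proof of Corollary 2

We verify the hypothesis of Corollary 1 with $\eta=(1-t)/4$, for a method with $K=K^*$ and $D=\lceil2d\rceil$. Constants $c_1,c_2,\dots$ depend only on $\tau$ and $\Lambda$.

Condition on the weights and on a set $S$ with $|C_k\cap S|\ge\tau|C_k|/2$ for all $k$. Such sets have probability tending to one. The training network has $m=|S|$ nodes and edge probabilities $\Omega'_{ij}=w_iw_j\Omega_{ij}$. The matrix $\Omega'$ has rank at most $K^*$.

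**Spectral error.** Let $N$ count the training nodes of degree above $D$. Chernoff's inequality gives $\mathbb EN\le me^{-d/3}\le2m/d$. If $d\ge\log^2n$, then $N=0$ with probability tending to one. Otherwise, one edge changes $N$ by at most 2, so the Efron–Stein inequality gives $\operatorname{Var}N\le2md$. By Chebyshev's inequality, $N\le10m/d$ with probability tending to one.

In both cases Lemma A.4 applies. Since the diagonal of $\Omega'$ has norm at most 1, the trimmed matrix $A'$ satisfies $\|A'-\Omega'\|\le c_1\sqrt d$. Its best rank-$K^*$ approximation $\widehat\Omega$ satisfies $\|\widehat\Omega-\Omega'\|\le2c_1\sqrt d$. The difference has rank at most $2K^*$, so

$$\|\widehat\Omega-\Omega'\|_F^2\le8c_1^2K^*d. \tag{7}$$

**Separation.** Every linear combination of rows of $\Omega$ has entries of the form $\theta_l\,\psi_{\phi(l)}$. Multiplying entry $l$ by $w_l\mathbb 1\{l\in S\}$ does not increase its squared norm, and retains at least a fraction $(\tau/2)\Lambda^{-2-2/\tau}$ of it. Also, $\sin\angle(y,y')=\min_\alpha\|y-\alpha y'\|/\|y\|$. So passing from $\Omega$ to $\Omega'$ decreases row norms and sines by at most constant factors. When $\Lambda=1$, the same holds for distances between rows.

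Let $y_i$ and $\hat y_i$ be the rows of $\Omega'$ and $\widehat\Omega$. Normalize them for the first definition of $\Delta$, and leave them unnormalized for the second. The $y_i$ take one value on each community. Let $\ell$ be the minimum distance between these values.

Normalization multiplies the error in row $i$ by at most $2/\|\Omega_i'\|$. The distance between two unit vectors is at least the sine of their angle. So in both cases (7) gives

$$\ell^{-2}\sum_i\|\hat y_i-y_i\|^2\le c_2K^*d/\Delta^2 .$$

**Clustering.** We follow the argument of Lei and Rinaldo (2015). Let $z_i$ be the center assigned to node $i$. The $y_i$ form a feasible $K^*$-means solution, so $\sum_i\|z_i-y_i\|^2\le c_3\sum_i\|\hat y_i-y_i\|^2$.

Call $i$ bad if $\|z_i-y_i\|\ge\ell/2$, and good otherwise. There are at most $4c_2c_3K^*d/\Delta^2$ bad nodes. For $C$ large, this number is at most $\eta\tau n_{\min}/2\le\eta\min_k|C_k\cap S|$.

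Every community therefore contains a good node, and good nodes from different communities have different centers. As there are only $K^*$ centers, the good nodes of $C_k$ all lie in one cluster $\widehat C_k$. Only bad nodes can belong to $\widehat C_k\triangle(C_k\cap S)$. This is $\eta$-recovery, and Corollary 1 applies. $\square$
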